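# A Short Proof for the Polymatroid Steiner Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polymatroid Steiner Problem asks for a cheapest tree whose vertices have rank at least $k$, in an $n$-vertex graph with nonnegative edge costs and an integer-valued polymatroid given by an oracle. Calinescu and Zelikovsky obtained a polylogarithmic approximation by recursive greedy. We give a short proof of their theorem with a slightly better ratio. We put a price on a unit of rank, traverse the tree once keeping the most profitable prefix of each heavy path, double the price, and repeat. On a rooted tree this is a $2(1+\log_2 n)(1+\ln k)$-approximation with $O(n\log k)$ oracle calls. The standard tree embedding, which is the only outside result used, then gives $O(\log^2 n\log k)$ on undirected graphs. The same lemma also recovers their ratio $i^3k^{1/i}$ for directed graphs, in time polynomial in $n^i$ and $k$. Our contribution is the proof: a better undirected ratio is known, by a much longer argument of Belgi and Nutov.

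**Keywords:** Steiner trees, polymatroid, heavy paths, approximation algorithms

## 1 Introduction

Suppose that each sensor of a network can watch one of the targets it sees, and that we must connect enough sensors to watch them all. The number of targets that a set of sensors can watch at once is a polymatroid rank function. This example led Calinescu and Zelikovsky [3] to the following problem.

**Polymatroid Steiner problem (PSP).** We are given an undirected graph $G=(V,E,c)$ with $n$ vertices and nonnegative edge costs, an integer $k\ge1$, and an oracle for a function $r:2^V\to\{0,1,2,\dots\}$ that is non-decreasing, submodular, and zero on $\emptyset$. Find a cheapest tree whose vertex set has rank $r$ at least $k$.

Taking $k=r(V)$ asks for a tree that spans a base. Taking $r(A)$ to be the number of groups that meet $A$ gives the group Steiner problem [10]. Hence, even on trees, a ratio of $\log^{2-\epsilon}k$ is impossible unless NP has quasi-polynomial Las Vegas algorithms [12].

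**Polymatroid directed Steiner problem (PDSP).** Here $G$ is directed, and the tree must be an arborescence with a given root.

The main theorem of [3], Theorem 3 there, gives combinatorial polynomial-time algorithms for PSP with ratios

$$O\!\left(\frac{(\log n)^{1+\epsilon}\log k}{\epsilon\log\log n}\right)\ \text{on trees},\qquad O\!\left(\frac{(\log n)^{2+\epsilon}\log k}{\epsilon\log\log n}\right)\ \text{on general graphs}.\tag{1}$$

Its proof adapts the recursive greedy algorithm of Chekuri, Even and Kortsarz [6]. The tree is first rebuilt to have small height and degree. Each child is then called repeatedly with geometrically spaced rank targets, and an induction bounds the density of the best answer. The preprocessing and the running-time analysis are taken from [6]. The theorem has since been used as a black box for planar digraphs [7]. For PDSP, Theorem 1 of [3] extends the algorithm of Charikar et al. [4] and obtains the ratio $i^3k^{1/i}$.

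Recently, Chen and Zhu [8] and Hajiaghayi and Yun [11] improved the ratio for the group Steiner problem on general graphs. Building on [11], Belgi and Nutov [2, Corollary 10] obtained $O(\log\min\{n,k\}\log k)$ for PSP on general graphs. This implies (1) and is stronger than our ratio. Their proof goes through directed submodular orienteering. It needs a search over exchangeable histories, an encoding and repair of walk lengths, and a potential argument, and its running time has a large exponent.

We prove the ratios $O(\log n\log k)$ on trees and $O(\log^2n\log k)$ on general graphs, which imply (1) for every $\epsilon>0$. We do not rebuild the tree, guess rank targets, or compare densities. The recursion visits each vertex once, and its analysis is one short induction (Lemma 1).

Several ingredients are standard. Heavy paths are due to Sleator and Tarjan [15]. Discarding the unprofitable part of a tree resembles strong pruning for additive prizes [14]. Geometric thresholds are a familiar substitute for greedy selection [1], and the final harmonic sum is the usual one for submodular covering [16]. What we add is Lemma 1, which we have not seen elsewhere.

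Section 2 proves the main theorem. Section 3, which is not needed for it, applies the same lemma to PDSP.

## 2 The Polymatroid Steiner Tree Problem

We assume that the solution must contain a given root $s$; otherwise we try all $n$ roots. We discard the vertices unreachable from $s$ and assume that the instance is feasible. We replace $r$ by $\min\{r,k\}$, which is again a rank function. OPT denotes the optimum cost, and logarithms in asymptotic bounds are taken to be at least 1.

Write $r_X(Z)=r(X\cup Z)-r(X)$. Submodularity and monotonicity give, for $X\subseteq Y$,

$$r_Y(Z)\le r_X(Z),\qquad r_X(Z\cup Z')\le r_X(Z)+r_X(Z').\tag{2}$$

In particular, if $r(X\cup Z)=k$, then at most $k-r(X)$ vertices of $Z$ suffice to raise $X$ to rank $k$. Indeed, while the rank is below $k$, some single vertex of $Z$ increases it.

### 2.1 The Algorithm

Let $G$ be a tree rooted at $s$. Let $c(v)$ be the cost of the edge from $v$ to its parent, with $c(s)=0$, and let $c(Z)=\sum_{v\in Z}c(v)$. We count $v$ among its own descendants. A *$v$-tree* is a possibly empty set of descendants of $v$ that contains the parent of each of its members other than $v$. Thus we seek a cheapest $s$-tree of rank $k$.

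The *heavy path* of $v$ starts at $v$ and repeatedly moves to a child with the most descendants, until it reaches a leaf. Children of its vertices that are not on the path are *side children*. The procedure in Figure 1 tentatively buys the whole path and recurses on the side children along the way. It then goes back to the moment at which the value of the rank, less the cost of the path, was largest.

> **Input:** a vertex $v$, a vertex set $X$, a price $p>0$
>
> **Output:** the union of $X$ and a $v$-tree
>
> 1. Let $v_1,\dots,v_m$ be the heavy path of $v$, and write $P_a=\{v_1,\dots,v_a\}$, $P_0=\emptyset$. Set $X_0\leftarrow X$.
> 2. For $a=1,\dots,m$:
>    - 2.1 $X_a\leftarrow X_{a-1}\cup\{v_a\}$
>    - 2.2 for each side child $u$ of $v_a$ in turn, $X_a\leftarrow \mathrm{Sweep}(u,X_a,p)$
> 3. Return $X_j$, where $j\in\{0,\dots,m\}$ maximizes $p\,r(X_j)-c(P_j)$.

**Fig. 1.** Procedure $\mathrm{Sweep}(v,X,p)$.

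Let $\ell(v)$ be the depth of the recursion started at $v$, counting the initial call. A side child has at most half as many descendants as $v$, so $\ell(v)\le 1+\log_2 n$. Each descendant of $v$ lies on the path of exactly one call, so the whole recursion makes $O(n)$ oracle calls.

The next lemma says that the procedure pays at most $\ell(v)\,p$ per unit of rank, and that afterwards no $v$-tree offers rank for less than $p$ per unit.

**Lemma 1.** *Let $Y=\mathrm{Sweep}(v,X,p)$. Then*

*(a) $c(Y\setminus X)\le \ell(v)\,p\,r_X(Y)$;*

*(b) $p\,r_Y(S)\le c(S)$ for every $v$-tree $S$.*

*Proof.* By induction on $\ell(v)$, both claims hold for all recursive calls, if there are any. We have $X=X_0\subseteq\dots\subseteq X_m$ and $Y=X_j$, where the choice of $j$ gives

$$p\,\bigl(r(X_t)-r(Y)\bigr)\le c(P_t)-c(P_j)\qquad\text{for }0\le t\le m.\tag{3}$$

(a) Taking $t=0$ in (3) gives $c(P_j)\le p\,r_X(Y)$. Every other vertex of $Y\setminus X$ was added by a recursive call while the current set grew from $X$ to $Y$. These calls together raise the rank by at most $r_X(Y)$, and each pays at most $(\ell(v)-1)\,p$ per unit. Adding the two costs proves (a).

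(b) The set $S$ is the disjoint union of a prefix $P_a$ and of $u$-trees $S_u$, one for each side child $u$ of $v_1,\dots,v_a$. Let $t=\max\{a,j\}$. Then $X_t$ contains $P_a$ and the output $Y_u$ of the call on each such $u$. By (2) and induction,

$$p\,r_{X_t}(S)\le\sum_u p\,r_{Y_u}(S_u)\le\sum_u c(S_u)=c(S)-c(P_a).$$

Since $t=j$ or $t=a$, inequality (3) gives

$$p\,\bigl(r(X_t)-r(Y)\bigr)\le c(P_a).$$

Adding the two inequalities yields $p\,\bigl(r(X_t\cup S)-r(Y)\bigr)\le c(S)$. This proves (b), because $Y\subseteq X_t$. ■

It remains to choose the prices. Let $D$ be the least number such that the vertices within distance $D$ of $s$ have rank $k$. Clearly $D\le\mathrm{OPT}$. Joining $s$ to at most $k$ of these vertices gives a solution of cost at most $kD$. If $D=0$ we return that solution. Otherwise we run the loop in Figure 2, whose iterations we call *rounds*.

> 1. $X\leftarrow\{s\}$; $p\leftarrow D/k$
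> 2. While $r(X)<k$: $\ X\leftarrow\mathrm{Sweep}(s,X,p)$; $\ p\leftarrow 2p$
> 3. Return $X$

**Fig. 2.** The algorithm for trees.

**Theorem 1.** *For PSP on a rooted tree with $n$ vertices and target rank $k$, the algorithm of Figure 2 is a deterministic polynomial-time $2(1+\log_2n)(1+\ln k)$-approximation. It makes $O(n\log k)$ oracle calls.*

*Proof.* The set $X$ is always an $s$-tree. Call $\delta=k-r(X)$ its *deficit*. An optimal solution $S$ has $r_X(S)=\delta$, so by Lemma 1(b) a sweep at price $p$ ends with $p\delta\le\mathrm{OPT}$. Initially $p\delta\le D\le\mathrm{OPT}$. Hence every round starts with

$$p\,\delta\le 2\,\mathrm{OPT}.\tag{4}$$

By Lemma 1(a) and (4), a round that lowers the deficit from $\delta$ to $\delta'$ costs at most

$$\ell(s)\,p\,(\delta-\delta')\le 2\,\ell(s)\,\mathrm{OPT}\,\frac{\delta-\delta'}{\delta}\le 2\,\ell(s)\,\mathrm{OPT}\sum_{t=\delta'+1}^{\delta}\frac1t .$$

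Summing over the rounds gives at most $2\,\ell(s)(1+\ln k)\,\mathrm{OPT}$.

A round starts only if $\delta\ge1$, and then (4) gives $p\le 2kD$. The first price is $D/k$, so there are at most $2+2\log_2k$ rounds. Each round makes $O(n)$ oracle calls, as does the computation of $D$. ■

### 2.2 General Graphs

As in [3], we pass to general graphs by a tree embedding. We use the theorem of Fakcharoenphol, Rao and Talwar [9]. Its deterministic form combines [9] with the method of [5].

**Theorem 2 ([9, 5]).** *For every $n$-point metric $(V,d)$ there is a distribution on edge-weighted trees $T$, with $O(n)$ vertices and $V\subseteq V(T)$, such that $d_T(u,v)\ge d(u,v)$ always and $\mathbb E\,d_T(u,v)\le O(\log n)\,d(u,v)$ for all $u,v\in V$. A tree can be sampled in polynomial time. Moreover, such a distribution with polynomial support can be computed in deterministic polynomial time.*

**Theorem 3.** *PSP with nonnegative costs and an integer-valued rank oracle has a combinatorial polynomial-time approximation algorithm with ratio $O(\log n\log k)$ on trees and $O(\log^2n\log k)$ on general undirected graphs. In particular, the ratios (1) hold for every $\epsilon>0$.*

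*Proof.* Theorem 1 covers trees. For a general graph, apply Theorem 2 to the shortest-path metric. Vertices at distance zero are embedded as one point and then reattached by edges of cost zero. Give each set $Z\subseteq V(T)$ the rank $r(Z\cap V)$.

Replacing each edge of an optimal tree in $G$ by the corresponding path in $T$ gives a feasible solution in $T$ of expected cost $O(\log n)\,\mathrm{OPT}$. So Theorem 1 finds a feasible subtree $T'$ of expected cost $O(\log^2n\log k)\,\mathrm{OPT}$.

List the vertices of $V$ in $T'$ in depth-first order, and join consecutive ones by shortest paths in $G$. Since $d\le d_T$, these paths cost at most $2c(T')$. A spanning tree of their union is feasible. For a deterministic algorithm, do this for every tree in the support and keep the cheapest result.

Finally, $(\log n)^\epsilon\ge\epsilon\ln\log n$, so these ratios imply (1). ■

## 3 The Polymatroid Directed Steiner Tree Problem

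We keep the conventions of Section 2 and the bounds $D\le\mathrm{OPT}\le kD$, now with directed distances $d$. We need the height reduction of Zelikovsky [17] and of Helvig, Robins and Zelikovsky [13], and we include a proof for completeness. A *shortcut tree* is a rooted tree whose nodes are labeled by vertices of $G$, with repetitions allowed. An edge from label $u$ to label $v$ costs $d(u,v)$, which must be finite.

**Lemma 2.** *Let $T$ be an arborescence in $G$ with root $x$ and at most $m$ marked vertices, where $m\ge1$ is real. For every integer $i\ge1$, some shortcut tree with root $x$ and height at most $i$ contains all marked vertices and costs at most $i\,m^{1/i}c(T)$.*

*Proof.* Every vertex of $T$ is within distance $c(T)$ of $x$. For $i=1$, join $x$ to each marked vertex.

For $i>1$, let $t=m^{1-1/i}$. While more than $t$ marks remain, take a lowest vertex $v$ with more than $t$ marks in its subtree. Create the edge $(x,v)$, unmark $v$, and detach the branches at $v$, where a branch is an edge leaving $v$ together with everything below it. This happens at most $m/t=m^{1/i}$ times, so the new edges cost at most $m^{1/i}c(T)$.

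The detached branches and the remainder of $T$ are edge-disjoint, and each has at most $t$ marks. By induction, replace each by a shortcut tree of height at most $i-1$ with the same root. These trees cost at most $(i-1)\,t^{1/(i-1)}c(T)=(i-1)\,m^{1/i}c(T)$ in total. Attach the tree of each branch at the end of its edge $(x,v)$, and the tree of the remainder at $x$. ■

**Theorem 4.** *For every integer $i\ge2$, PDSP with nonnegative costs and an integer-valued rank oracle has a deterministic $i^3k^{1/i}$-approximation algorithm. It makes $O(n^ik\log(ik))$ oracle calls and runs in time polynomial in $n^i$, $k$ and the input length.*

*Proof.* Let $U$ be the shortcut tree with root $s$ and height $i$ in which each node above the last level has one child for every vertex reachable from its label. It has $O(n^i)$ nodes. Give a set of nodes the rank of its set of labels; this is again a rank function. A rooted subtree of $U$ expands into shortest paths, which contain an arborescence of no greater cost reaching all its labels. Conversely, every shortcut tree with root $s$ and height at most $i$ maps onto a rooted subtree of $U$ with the same labels and no greater cost.

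Run Figure 2 on $U$, with $D$ computed in $G$ and with two changes. A round calls Sweep on each child of the root in turn, and it multiplies the price by $\gamma=1+1/(2k)$.

These calls have recursion depth at most $i$, so by Lemma 1(a) a round pays at most $ip$ per unit of rank. By Lemma 1(b) and (2), the calls end with $p\,r_X(S)\le c(S)$ for every rooted subtree $S$ of $U$.

Suppose that the deficit is then $\delta\ge1$. At most $\delta$ vertices of an optimal arborescence suffice to complete the rank. Marking them in Lemma 2 gives a subtree $S$ with $r_X(S)=\delta$ and $c(S)\le i\,\delta^{1/i}\,\mathrm{OPT}$. Hence the next round starts with

$$p\le\gamma\,i\,\delta^{1/i-1}\,\mathrm{OPT}.\tag{5}$$

The first round satisfies (5) too, since $D/k\le \mathrm{OPT}/\delta$. Summing as in Theorem 1, the total cost is at most

$$\gamma\,i^2\,\mathrm{OPT}\sum_{t=1}^k t^{1/i-1}\le\gamma\,i^2\bigl(i\,k^{1/i}-(i-1)\bigr)\mathrm{OPT}\le i^3k^{1/i}\,\mathrm{OPT}.$$

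The last step uses $(\gamma-1)\,i\,k^{1/i}\le i/2\le i-1$.

By (5), every round has $p\le\gamma\,ikD$. There are therefore $O(k\log(ik))$ rounds, each making $O(n^i)$ oracle calls. ■

The version in [3] with a contracted set $X$ follows by using $r_X$ as the rank function.

## 4 Conclusion

Both approximation guarantees of [3] follow from one traversal at a fixed price. The traversal may discard a suffix of a heavy path, and with it rank that it has already found. This is harmless because that rank was worth no more than the path edges needed to reach it. On general undirected graphs our argument still pays for the tree embedding, and it does not reach the ratio of [2].
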